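# Short Proofs of the Yang–Rosenthal Complexity Results for MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Rosenthal proved a drift-and-minorization bound in which the drift condition is needed only on a "large set". They used it to show that a Gibbs sampler related to the James–Stein estimator mixes in $\mathcal O(1)$ iterations. We give short, self-contained and mutually independent proofs of both results. The general bound follows from one stopped supermartingale for the original chain. The Gibbs sampler bound follows from a one-dimensional Hardy inequality and the Cramér–Rao inequality, without drift, minorization or a large set. Both conclusions are stronger than the originals. In particular, the Gibbs sampler is within $C\gamma^k$ of stationarity after $k$ iterations, where $C$ and $\gamma<1$ do not depend on the dimension.

## 1. Introduction

How long a Markov chain Monte Carlo (MCMC) algorithm must run is often estimated from a drift condition and a minorization condition, following Rosenthal [12]. The resulting estimates can deteriorate badly as the dimension grows [11]. Yang and Rosenthal [15] addressed this problem with two main results.

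The first, [15, Theorem 2.6], is a total variation bound for chains whose drift condition holds only on a subset of the state space. Its proof builds an auxiliary chain on that subset and transfers both conditions to it. It then applies the return-time estimates of [12] and compares the auxiliary chain with the original one.

The second, [15, Theorems 3.6 and 3.7], concerns the Gibbs sampler of [13] for a normal random effects model with $n$ observations. From a specified initial state,
$$
\|\mathcal L(X_k)-\pi\|_{\rm var}\le C_1\gamma^k+C_2\frac{k(1+k)}{n}+C_3\frac{k}{\sqrt n},\tag{1}
$$
so the mixing time is $\mathcal O(1)$. The proof applies the first result, and three long appendices verify its hypotheses.

We know of no other proof of (1). Davis and Hobert [5] report unsuccessful attempts to obtain a dimension-free geometric rate for this sampler, and give numerical evidence that its spectral gap stays away from zero. Ascolani and Zanella [1] prove bounded mixing times for a much wider class of hierarchical models, using dimension reduction, the Bernstein–von Mises theorem and a conditional central limit theorem. Their results hold in probability over randomly generated data and use warm starts, so they do not give (1).

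This paper reproves both results under their original hypotheses. In Section 2 we obtain the general bound by stopping the usual coupling of the original chain. The supermartingale is a variant of the one in Rosenthal [14]. Stopping a coupling at an exit time is also a known device: see Eberle [6] and Oberdörster [10], who assume local contraction in place of drift.

The larger simplification is in Section 3, where we prove (1) with $C_2=C_3=0$. The variance parameter forms a Markov chain by itself. On a logarithmic scale, its posterior satisfies a Hardy inequality with constant $\mathcal O(1/n)$, while the random effects carry Fisher information $\mathcal O(n)$ about it. The two orders cancel and give a dimension-free contraction. The Hardy inequality is anchored at the initial state, so it also handles the deterministic start.

The tools in this argument are classical. The variance decomposition for two-block Gibbs samplers goes back to Liu, Wong and Kong [8]. Deriving one-dimensional functional inequalities from tail bounds goes back to Muckenhoupt [9]; see also [2]. For Gaussian noise of fixed variance, a Poincaré inequality is known to give contraction [3, 7], and a related isoperimetric approach to data augmentation appears in [4].

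*Notation:* We write $\mathcal L(X)$ for the law of $X$ and $\pi$ for the stationary distribution. Also, $\|\nu-\nu'\|_{\rm var}=\sup_E|\nu(E)-\nu'(E)|$, $\nu(f)=\int f\,d\nu$ and $Pf(x)=\int f(y)P(x,dy)$.

## 2. Drift Conditions on Large Sets

### 2.1. Quantitative Bound

Let $P$ be a Markov kernel on $\mathcal X$ with stationary distribution $\pi$. Let $f:\mathcal X\to[0,\infty)$ be measurable, and let $0\le\lambda<1$ and $0\le b<\infty$.

**Definition 2.1** ([15, Definition 2.3]). The *generalized drift condition* holds on a measurable set $R_0$ if $Pf\le\lambda f+b$ on $R_0$ and one of the following is true.

- **(C1)** $R_0=\{f\le d_0\}$ for some $d_0>0$.
- **(C1′)** $P=P_1\cdots P_I$ with each $P_i$ reversible with respect to $\pi$, and $\tilde Pf\le Pf$ on $R_0$. Here $\tilde P=\tilde P_1\cdots\tilde P_I$, and $\tilde P_i$ is the kernel on $R_0$ obtained from $P_i$ by rejecting moves that leave $R_0$.

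**Theorem 2.2.** *Assume the generalized drift condition on $R_0$. Let $R=\{f\le d\}$ with $d>2b/(1-\lambda)$, and assume that $P(x,\cdot)\ge\epsilon Q(\cdot)$ for all $x\in R$, where $\epsilon>0$ and $Q$ is a probability measure. Let the initial distribution $\nu$ satisfy $\nu(R_0)=1$, and put*
$$
\alpha=\frac{1+d}{1+2b+\lambda d},\qquad \Lambda=1+2(\lambda d+b),\qquad H=1+\nu(f)+\frac b{1-\lambda}.
$$
*Then for all $k\ge1$ and $0<r<1$,*
$$
\|\nu P^k-\pi\|_{\rm var}\le(1-\epsilon)^{rk}+\frac{(\alpha\Lambda)^{rk}H-\alpha^{rk}}{\alpha^k-\alpha^{rk}}+k\,\pi(R_0^c)+\sum_{i=1}^{k-1}\nu P^i(R_0^c).\tag{2}
$$

The proof is in Appendix A.

### 2.2. Discussions

- *Comparison with the original bound:* Theorem 2.2 implies [15, Theorem 2.6]. That bound has the larger quantity $1-\epsilon Q(R_0)$ in place of $1-\epsilon$, and its last sum runs to $k$.
- *Role of (C1) and (C1′):* They are used only to show that $\int_{R_0}f\,d\pi\le b/(1-\lambda)$. We never need a minorization for $\tilde P$ or a coupling of $\tilde P$ with $P$. Both are delicate when $I>1$, since the chain can leave $R_0$ and return within one scan.

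## 3. Gibbs Sampler Convergence Bound

The model is
$$
Y_i\mid\theta_i\sim\mathcal N(\theta_i,V),\qquad \theta_i\mid\mu,A\sim\mathcal N(\mu,A),\qquad 1\le i\le n,
$$
with $V>0$ known, a flat prior on $\mu$, and the prior $A\sim\mathbf{IG}(a,b)$, whose density is proportional to $A^{-a-1}e^{-b/A}$. In this section and in Appendices B and C, $a,b>0$ denote the prior parameters. In [15], $V$ and $A$ are called $\sigma_V^2$ and $\sigma_A^2$. We denote the posterior by $\Pi$.

Let $\mathbf 1=(1,\dots,1)\in\mathbb R^n$, let a bar denote the average of a vector's coordinates, and put
$$
m=n-1,\qquad y=Y-\bar Y\mathbf 1,\qquad \hat A=\frac{|y|^2}{m}-V,\qquad B=\frac A{A+V},\qquad D=1-B.
$$
From now on, subscripts denote time. The sampler updates $X_k=(A_k,\mu_k,\theta_k)$ by
$$
\begin{aligned}
\mu_{k+1}&\sim\mathcal N(\bar\theta_k,\ A_k/n),\\
\theta_{k+1}&\sim\mathcal N(D_k\mu_{k+1}\mathbf 1+B_kY,\ B_kV I_n),\\
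A_{k+1}&\sim\mathbf{IG}\big(a+\tfrac m2,\ b+\tfrac12|\theta_{k+1}-\bar\theta_{k+1}\mathbf 1|^2\big).
\end{aligned}
$$
Its transition density is positive, so it has at most one stationary distribution $\pi$. As in [15], the data are assumed to satisfy
$$
V+\delta\le |y|^2/m\le\bar V\qquad\text{for all }n\ge N_0,\tag{3}
$$
for some $\delta>0$ and $\bar V<\infty$, and the initial state satisfies
$$
\bar\theta_0=\bar Y,\qquad A_0=\hat A.\tag{4}
$$
All constants below depend only on $a,b,V,\delta,\bar V$ and $N_0$. The value of $C$ may change from line to line.

### 3.1. Main Results

**Theorem 3.1.** *Under (3) and (4), there are constants $N$, $C$ and $0<\gamma<1$ such that*
$$
\|\mathcal L(X_k)-\pi\|_{\rm var}\le C\gamma^k\qquad\text{for all }n\ge N\text{ and }k\ge0.
$$
*In particular, (1) holds, and the distance is at most $c$ as soon as $k\ge\log(C/c)/\log(1/\gamma)$. Hence the mixing time is $\mathcal O(1)$.*

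*Proof.* **Step 1: reduction to one dimension.** Put $U=\sqrt{n/V}\,(\bar\theta-\bar Y)$ and $W=\theta-\bar\theta\mathbf 1$. The vector $W$ lies in the $m$-dimensional space $\mathbf 1^\perp$. Splitting the Gaussian noise in the update of $\theta$ along $\mathbf 1$ and $\mathbf 1^\perp$ gives
$$
W_{k+1}\sim\mathcal N(B_ky,\ B_kVI_{\mathbf 1^\perp}),\qquad A_{k+1}\sim\mathbf{IG}\big(a+\tfrac m2,\ b+\tfrac12|W_{k+1}|^2\big),\tag{5}
$$
$$
U_{k+1}=D_kU_k+\sqrt{1-D_k^2}\;\xi_{k+1}.\tag{6}
$$
Here the $\xi_k$ are independent standard normal variables, independent of the whole sequence $(A_k)$. For the variance in (6) we used $(D^2A+BV)/V=1-D^2$.

Integrating out $\mu$ shows that, under $\Pi$, the variable $U$ is standard normal and independent of $(A,W)$, and that $(A,W)$ has density proportional to
$$
A^{-a-1-m/2}\exp\Big(-\frac bA-\frac{|w|^2}{2A}-\frac{|w-y|^2}{2V}\Big).\tag{7}
$$
The laws in (5) are the two conditionals of (7). So $(A_k)$ is a Markov chain, and its kernel $K$ preserves the posterior marginal $q$ of $A$. By (6), $\mathcal N(0,1)\otimes q$ is stationary for $(U_k,A_k)$. A scan uses only $(U_k,A_k)$, so one scan started from $\mathcal N(0,1)\otimes q$ produces $\pi$.

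For $0<\sigma\le1$, the density of $\mathcal N(0,1)$ is at least $\sigma$ times that of $\mathcal N(0,\sigma^2)$. Therefore
$$
\|\mathcal N(0,\sigma^2)-\mathcal N(0,1)\|_{\rm var}\le1-\sigma.\tag{8}
$$
Since $U_0=0$, (6) shows that, given the sequence $(A_i)$, the variable $U_k$ is centered normal with variance $1-(D_0\cdots D_{k-1})^2$. By (8) and $1-\sqrt{1-x^2}\le x$ on $[0,1]$, we obtain for $k\ge2$
$$
\begin{aligned}
\|\mathcal L(X_{k+1})-\pi\|_{\rm var}&\le\|\mathcal L(U_k,A_k)-\mathcal N(0,1)\otimes q\|_{\rm var}\\
&\le\|K^k(\hat A,\cdot)-q\|_{\rm var}+\mathbb E[D_1\cdots D_{k-1}].
\end{aligned}\tag{9}
$$

**Step 2: a variance inequality.** Let a dot denote differentiation with respect to $\log A$, and let $\|\cdot\|_2$ be the norm of $L^2(q)$. Lemma B.1 shows that, for large $n$ and every bounded $C^1$ function $G$,
$$
\|G-G(\hat A)\|_2^2\le\frac Cn\|\dot G\|_2^2.\tag{10}
$$

In this step, expectations are taken under (7). For a bounded measurable $\varphi$, put
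$$
h=\mathbb E[\varphi(A)\mid W],\qquad G=K\varphi=\mathbb E[h\mid A].
$$
Since $\dot B=BD$, the Fisher information about $\log A$ in the Gaussian law of $W$ given $A$ is
$$
\frac{|\dot By|^2}{BV}+\frac m2\Big(\frac{\dot B}{B}\Big)^2=D^2\Big(\frac{B|y|^2}{V}+\frac m2\Big)\le Cn\qquad\text{for all }A>0.
$$
As $h$ is bounded, we may differentiate under the Gaussian integral. So $G$ is smooth, and $\dot G$ is the conditional covariance of $h$ with the score. Cauchy–Schwarz then gives the Cramér–Rao inequality $\dot G^2\le Cn\operatorname{Var}(h\mid A)$. Inserting this in (10) gives, for a constant $L$,
$$
\begin{aligned}
\operatorname{Var}G+\big(G(\hat A)-q(\varphi)\big)^2=\|G-G(\hat A)\|_2^2&\le L\,\mathbb E\operatorname{Var}(h\mid A)\\
&=L(\operatorname{Var}h-\operatorname{Var}G)\le L(\operatorname{Var}\varphi-\operatorname{Var}G).
\end{aligned}
$$
With $\rho=L/(1+L)<1$, it follows that
$$
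\operatorname{Var}K\varphi\le\rho\operatorname{Var}\varphi,\qquad\big(K\varphi(\hat A)-q(\varphi)\big)^2\le L\operatorname{Var}\varphi.\tag{11}
$$

**Step 3: iteration.** Start from an indicator function, and apply the first inequality in (11) $k-1$ times and the second once. This gives $\|K^k(\hat A,\cdot)-q\|_{\rm var}^2\le L\rho^{k-1}$.

For the last term in (9), let $\varphi_0=1$ and $\varphi_{j+1}=K(D\varphi_j)$, so that $\mathbb E[D_1\cdots D_j]=\varphi_j(\hat A)$. Fix $\eta$ with $V/(V+\delta)<\eta<1$. Since $|\dot D|\le1$, (10) gives $\|D\|_2\le V/(V+\delta)+C/\sqrt n\le\eta$ for large $n$. By (11) and Cauchy–Schwarz,
$$
\|K(D\varphi)\|_2^2\le\rho\|D\varphi\|_2^2+(1-\rho)\,q(D\varphi)^2\le\gamma^2\|\varphi\|_2^2,\qquad\gamma^2:=\rho+(1-\rho)\eta^2<1.\tag{12}
$$
Thus $\|\varphi_j\|_2\le\gamma^j$, and the second inequality in (11) gives $\varphi_{j+1}(\hat A)\le(1+\sqrt L)\gamma^j$.

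Since $\rho\le\gamma^2$, the right side of (9) is at most $(1+2\sqrt L)\gamma^{k-2}$. Enlarging $C$ covers the first few values of $k$. ∎

**Remark 3.2** (Distance to the posterior). Because of the order of the updates, $\pi$ is not exactly $\Pi$, and [15] recommends the shifted output $(A_k,\mu_{k+1},\theta_{k+1})$ for inference. This output is also generated from $(U_k,A_k)$ alone, and at stationarity it has law $\Pi$. By the second inequality in (9), it is therefore within $C\gamma^k$ of $\Pi$.

The bound (1) also holds for the unshifted output with $\Pi$ in place of $\pi$. At stationarity, $(A_{k+1},\theta_{k+1})$ has its posterior law. Given this pair and $A_k$, the law of $\mu_{k+1}$ is $\mathcal N(\bar\theta_{k+1},A_k/n)$, whereas $\Pi$ prescribes $\mathcal N(\bar\theta_{k+1},A_{k+1}/n)$. By (8), the inequality $1-\sigma\le-\log\sigma$ and Lemma B.1,
$$
\|\pi-\Pi\|_{\rm var}\le\tfrac12\,\mathbb E_\pi|\log(A_k/A_{k+1})|\le\mathbb E_q|\log(A/\hat A)|\le C/\sqrt n.
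$$
For $k\ge1$ this is absorbed by the last term of (1), and the case $k=0$ is trivial.

The same estimates confirm the behavior that Davis and Hobert [5] observed numerically.

**Corollary 3.3.** *Under (3), the reversible marginal chain $(\theta_k)$ has spectral gap at least $1-\gamma$ for all $n\ge N$.*

The proof is in Appendix C.

### 3.2. Discussions

- *What has been removed:* The proof of (1) in [15] needs the general bound, a second-moment computation through all three updates, a minorization obtained from infima of densities and a central limit theorem, exit probabilities, and a Laplace approximation. The proof above uses none of these. Its estimates rest on one Gaussian Fisher information and on the derivative (13) of one univariate log-density.
- *Why no large set is needed:* The drift condition in [15] degenerates as $A\to0$. In contrast, the Fisher information about $\log A$ is $\mathcal O(n)$ everywhere, and the prior keeps the log-density of $\log A$ steep near $A=0$.
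- *Initial state:* Theorem 3.1 uses the same initial state as [15, Theorems 3.6 and 3.7]. We do not reprove the extension to other initial states in [15, Theorem 3.8], or the Gaussian and Poisson examples in that paper.

## Appendix A. Proof of Theorem 2.2

**Step 1: the stationary moment.** We claim that $\int_{R_0}f\,d\pi\le b/(1-\lambda)$.

Under (C1), put $g=\min(f,d_0)$. Then $g-Pg\ge(1-\lambda)f-b$ on $R_0$, and $g-Pg\ge0$ elsewhere. Since $\pi(g-Pg)=0$, the claim follows.

Under (C1′), we may assume that $\pi(R_0)>0$. Rejecting moves out of $R_0$ preserves detailed balance, so $\pi'=\pi(\cdot\mid R_0)$ is stationary for $\tilde P$. Iterating $\tilde Pf\le\lambda f+b$ gives, for every $l\ge1$ and $z>0$,
$$
\pi'(f\wedge z)=\pi'\big(\tilde P^l(f\wedge z)\big)\le\pi'\Big(\big(\lambda^lf+\tfrac b{1-\lambda}\big)\wedge z\Big).
$$
Letting $l\to\infty$ and then $z\to\infty$ gives $\pi'(f)\le b/(1-\lambda)$, which implies the claim.

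**Step 2: the coupling.** Start two copies of the chain from $X_0\sim\nu$ and $X_0'\sim\pi$. Call $t$ a *visit* if both $X_t$ and $X_t'$ lie in $R$. At each visit, toss a coin that shows heads with probability $\epsilon$. At the first head, both copies move to a common draw from $Q$, and they move together from then on. Until that time they move independently, using $(P-\epsilon Q)/(1-\epsilon)$ after a tail and $P$ at non-visits. Given the joint past $\mathcal F_t$ before the toss at time $t$, each copy moves according to $P$.

Let $N_t$ be the number of visits among the times $0,\dots,t-1$, and put $j=rk$. If $N_k>j$ and $X_k\ne X_k'$, then the first $\lfloor j\rfloor+1$ coins all showed tails. Hence
$$
\mathbb P(X_k\ne X_k',\ N_k>j)\le(1-\epsilon)^j.
$$

**Step 3: stopping.** Let $\tau$ be the first time $t$ at which $t=k$, or $N_{t+1}>j$, or one of the copies is outside $R_0$. This is a stopping time, and $N_\tau\le j$. Put
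$$
h_t=1+(f1_{R_0})(X_t)+(f1_{R_0})(X_t'),\qquad M_t=\alpha^{t-N_t}\Lambda^{j-N_t}h_t.
$$
We may assume that $H<\infty$, and Step 1 gives $\mathbb Eh_0\le H$. For $t<\tau$, the drift condition gives
$$
\mathbb E[h_{t+1}\mid\mathcal F_t]\le1+2b+\lambda S,\qquad S:=f(X_t)+f(X_t')=h_t-1.
$$
At a visit $S\le2d$, so the right side is at most $\Lambda\le\Lambda h_t$. Otherwise $S>d$, and the right side is at most $h_t/\alpha$, because $(1+2b+\lambda S)/(1+S)$ decreases in $S$. Thus $M_{t\wedge\tau}$ is a supermartingale.

Since $\alpha>1$ and $\Lambda\ge1$, we always have $M_\tau\ge1$, and $M_\tau\ge\alpha^{k-j}$ when $\tau=k$. Therefore
$$
1+(\alpha^{k-j}-1)\,\mathbb P(\tau=k)\le\mathbb EM_\tau\le\Lambda^jH.
$$
Rearranging shows that $\mathbb P(\tau=k)$ is at most the second term of (2).

If $\tau<k$, then either $N_k>j$ or some copy is outside $R_0$ at one of the times $0,\dots,k-1$. By a union bound, the latter event has probability at most the sum of the last two terms of (2). Together with Step 2, this bounds $\mathbb P(X_k\ne X_k')$ by the right side of (2). The coupling inequality completes the proof. ∎

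## Appendix B. Proof of Lemma B.1

**Lemma B.1.** *Under (3), for all large $n$, inequality (10) holds for every bounded $C^1$ function $G$ on $(0,\infty)$. Moreover, $\mathbb E_q|\log(A/\hat A)|\le C/\sqrt n$.*

*Proof.* Put $t=\log A$ and $\hat t=\log\hat A$. Integrating $w$ out of (7) shows that $t$ has density
$$
p(t)\propto A^{-a}e^{-b/A}(A+V)^{-m/2}\exp\Big(-\frac{m(\hat A+V)}{2(A+V)}\Big).
$$
Hence
$$
\ell:=(\log p)'=-a+\frac bA+\frac m2\,\frac{A(\hat A-A)}{(A+V)^2}.\tag{13}
$$
Let $\kappa=n^{-1/2}$, and take $n$ so large that $\kappa\le\delta/2$. Recall that $\delta\le\hat A\le\bar V-V$. There are four ranges of $A$.

- If $A\le\kappa$, then $\ell\ge b/\kappa-a$.
- If $\kappa\le A\le\hat A-\kappa$, then $A(\hat A-A)\ge\kappa\delta/2$, so $\ell\ge m\kappa\delta/(4\bar V^2)-a$.
- If $A\ge\hat A+\kappa$, then $\ell\le b/\delta-m\kappa\delta/(2(\bar V+1)^2)$, because $A/(A+V)$ and $(A-\hat A)/(A+V)$ both increase in $A$.
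- If $|A-\hat A|\le\kappa$, then $\ell\operatorname{sgn}(A-\hat A)\le a+b/\delta$. This range has length at most $4\kappa/\delta$ in the variable $t$.

So, for large $n$, as $t$ moves away from $\hat t$, the function $\log p$ decreases at rate at least $c_0\sqrt n$, for a constant $c_0>0$. The only exception is an interval of length $\mathcal O(n^{-1/2})$, on which it increases at most at a bounded rate. It follows that
$$
p(t')\le Ce^{-c_0\sqrt n\,|t'-t|}\,p(t)\qquad\text{whenever $t$ lies between $\hat t$ and $t'$.}
$$
Let $T(t)=\int_t^\infty p$ for $t\ge\hat t$, and $T(t)=\int_{-\infty}^tp$ for $t<\hat t$. Integrating over $t'$ gives $T\le Cp/\sqrt n$. By Fubini's theorem, $\int|t-\hat t|\,p=\int T\le C/\sqrt n$, which is the second assertion.

Finally, let $F(t)=G(e^t)-G(\hat A)$. Since $F(\hat t)=0$, the value $F(t')^2$ is at most the integral of $2|FF'|$ over the interval between $\hat t$ and $t'$. By Fubini's theorem and Cauchy–Schwarz,
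$$
\int F^2p\le2\int|FF'|\,T\le\frac C{\sqrt n}\Big(\int F^2p\Big)^{1/2}\Big(\int(F')^2p\Big)^{1/2}.
$$
The left side is finite because $F$ is bounded, and (10) follows. ∎

## Appendix C. Proof of Corollary 3.3

Let $e_0,e_1,\dots$ be the Hermite polynomials, normalized to form an orthonormal basis of $L^2(\mathcal N(0,1))$. Mehler's formula states that $\mathbb E\,e_j(Du+\sqrt{1-D^2}\,\xi)=D^je_j(u)$ for a standard normal $\xi$. By (6), the transition operator of $(U_k,A_k)$ therefore maps $e_j\otimes\varphi$ to $e_j\otimes D^jK\varphi$.

The operator $K$ is self-adjoint, being a marginal kernel of a two-block Gibbs sampler. So (12) gives $\|D^jK\|\le\|DK\|=\|KD\|\le\gamma$ for $j\ge1$. Together with (11) for $j=0$, this shows that the transition operator of $(U_k,A_k)$ has norm at most $\gamma$ on mean-zero functions.

At stationarity, the sequence $\theta_0,(U_0,A_0),\dots,(U_{k-1},A_{k-1}),\theta_k$ is Markov. Hence the transition operator $P_\theta$ of $(\theta_k)$ satisfies $\|P_\theta^k\|\le\gamma^{k-1}$ on mean-zero functions. Since $P_\theta$ is self-adjoint, $\|P_\theta\|=\|P_\theta^k\|^{1/k}$ on that subspace. Letting $k\to\infty$ gives $\|P_\theta\|\le\gamma$. ∎
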